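# A sharp condition for degenerate limits in nonparametric regression for circular long-memory time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression of one angle on another when the response is observed modulo 2π. The errors are Gaussian, independent of the design, with long-memory parameter $H\in(\frac12,1)$ and a spectral density that is positive and continuous away from the origin. Beran, Steffens and Ghosh gave conditions under which the estimation errors at finitely many points, multiplied by $n^{1-H}$, converge to one and the same normal variable. We determine when such a limit can be attained uniformly over a Hölder ball of order $s>\frac12$. For a given error law and an arbitrary design, this is possible if and only if a modulus of the design is $o(n^{H-1})$. For designs subordinated to a causal Gaussian linear process, with marginal density bounded away from zero, the condition is $H>(s+1)/(2s+1)$, whatever the memory of the design. For these designs, above the threshold, we obtain convergence in the supremum norm with the smallest possible variance, and asymptotically exact confidence bands on the whole circle.

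**Keywords** Circular time series · Long-range dependence · Gaussian subordination · Modulus of continuity · Efficiency · Confidence band

## 1 Introduction

Angles recorded over time, such as wind directions, often show strong persistence. General methods for directional data are described in Mardia and Jupp (2000). Di Marzio et al. (2012) study smoothing of circular time series, and Beran and Ghosh (2020) estimate a mean direction under long memory. Beran, Steffens and Ghosh (2022), referred to as BSG, consider the model

$$\vartheta_t=[\mu(\psi_t)+Z_t]\bmod 2\pi\qquad(t=1,\dots,n).\tag{1}$$

There, $Z_t$ is Gaussian with memory parameter $H$, and $\psi_t$ is subordinated to an independent Gaussian process with parameter $H_X$. Their main result (Theorem 2) concerns a Nadaraya–Watson estimator with a kernel of order $2k$ and suitable bandwidths. It states that if

$$H>\max\Big\{\frac{H_X+2}{5},\ \frac{2k+1}{4k+1}\Big\},\tag{2}$$

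then the errors at finitely many points, multiplied by $n^{1-H}$, converge jointly to $(c_\mu,\dots,c_\mu)\zeta$. Here $\zeta$ is standard normal and $c_\mu$ is the asymptotic standard deviation of the normalized sample mean of $Z_t$.

For real-valued responses, pointwise limits of this type go back to Csörgő and Mielniczuk (1999) and Mielniczuk and Wu (2004). For iid designs, Efromovich (1999) and Yang (2001) showed that long memory affects the level of the regression function but not the rate for its shape; see also Kulik and Raimondo (2009). Kulik and Lorek (2011) showed that long memory of Gaussian predictors does not change the integrated risk of a second order kernel estimator, although it enters the risk of their shape estimator. For ordered equidistant designs the rates are slower (Hall and Hart 1990; also see Schmidt-Hieber 2014). Caron Parte et al. (2026) give risk bounds for penalized least squares under dependence. Zhao and Wu (2008) and Liu and Wu (2010) construct confidence bands for dependent designs and errors without long memory. Fanuel and Tyagi (2021) treat wrapped responses with iid errors on a grid.

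In this paper the sufficient condition (2) is replaced by a necessary and sufficient one, for arbitrary designs and for responses that are observed only modulo $2\pi$. We assume Hölder smoothness $s>\frac12$, and that the spectral density of $Z_t$ has no zero and no pole outside the origin.

- For a given error law, the degenerate limit can be attained uniformly in $\mu$ if and only if a modulus $\Delta_n$ of the design is $o(n^{H-1})$ (Theorem 2). Under a weak coverage condition, the pointwise minimax rate is $n^{H-1}+\Delta_n$, with or without wrapping (Theorem 1).
- The best possible constant in the limit is an explicit $c_*<c_\mu$, and it is attained (Theorem 2).
- For the designs of BSG, the exact condition is $H>(s+1)/(2s+1)$. Under it, convergence is uniform on the circle (Theorem 3), which gives bands for the entire curve (Corollary 1).

The use of a modulus of continuity, and of its dual to construct weights, is taken from the theory of linear Gaussian models (Donoho 1994). The constant $c_*$ and the weights that attain it for a real-valued mean are due to Adenstedt (1974); see Ginovyan (2026) for a survey. The obstacle in model (1) is that angles cannot be filtered linearly. We use integer multiples of differences at dyadic lags, which are well defined modulo $2\pi$, and show that they recover the information of the linear model up to a constant for every design that satisfies the coverage condition.

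Section 2 defines the model and the estimators. Limit theorems are stated in Sect. 3, and confidence bands in Sect. 4. All proofs are in the Appendix.

## 2 Definitions

### 2.1 Definition of the model

For real $x$, let $\langle x\rangle\in[-\pi,\pi)$ be its representative modulo $2\pi$. For $s>0$, $k=\lceil s\rceil-1$ and $h:[-\pi,\pi]\to\mathbb R$, put $\operatorname{osc}h=\sup h-\inf h$ and

$$\|h\|_s=\sum_{j=1}^k\|h^{(j)}\|_\infty+\sup_{x\ne y}\frac{|h^{(k)}(x)-h^{(k)}(y)|}{|x-y|^{s-k}}.$$

We observe $\psi_t$ and $\vartheta_t=\langle\mu(\psi_t)+Z_t\rangle$ under the following assumptions.

- (A1) $Z_t$ is a centred stationary Gaussian process. For some $H\in(\frac12,1)$ and $c_\gamma>0$, its autocovariances and spectral density satisfy
$$\gamma_Z(k)\sim c_\gamma k^{2H-2},\qquad f_Z(\lambda)=|1-e^{i\lambda}|^{1-2H}f_*(\lambda),$$
where $f_*$ is positive and continuous on $[-\pi,\pi]$.
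- (A2) The design $\psi_1,\dots,\psi_n\in[-\pi,\pi)$ is independent of $(Z_t)$ and may depend on $n$.
- (A3) $\mu\in\mathcal M=\{\mu:\|\mu\|_s\le L\}$, where $s>\frac12$ and $L>0$.

The design is regarded as fixed, except in Theorem 3 and its applications. We write $c_f=f_*(0)$ and $R=E\cos Z_1>0$.

**Remark 1** Assumption (A1) covers fractional ARIMA processes and fractional Gaussian noise. Positivity and continuity of $f_*$ away from the origin are not assumed in BSG. In (A3), $\mu$ need not be periodic, so smooth maps of the circle with nonzero winding number are included.

**Remark 2** The estimator of BSG is a weighted arithmetic mean of the $\vartheta_t$. If $\mu\equiv\theta$, its expectation is

$$E\langle\theta+Z_1\rangle=2\sum_{m\ge1}(-1)^{m+1}m^{-1}R^{m^2}\sin m\theta .$$

This periodic analytic function equals $\theta$ for only finitely many $\theta$. With a nonnegative kernel the estimator is bounded, and hence inconsistent for the other $\theta\in(-\pi,\pi)$. Their theorem should therefore be read as a statement about the unwrapped responses $\mu(\psi_t)+Z_t$. The estimators below use only the wrapped values.

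### 2.2 The modulus of the design

**Definition 1** For $r>0$, let

$$D_n(h)=\sum_{1\le t<u\le n}\frac{\{h(\psi_u)-h(\psi_t)\}^2}{(u-t)^{2H}},\qquad \Delta_n(r)=\sup\{\operatorname{osc}h:\ \|h\|_s\le1,\ D_n(h)\le r^2\}.$$

Put $\Delta_n=\Delta_n(1)$ and $\Delta_n^+=\Delta_n(\sqrt{\log n})$.

By scaling, $\Delta_n\le\Delta_n^+\le\sqrt{\log n}\,\Delta_n$ for $n\ge3$. The modulus depends on the time order of the design points, not only on their positions.

We fix an upper bound $\bar H\in[H,1)$. A bar on $D_n$ or $\Delta_n$ means that $H$ is replaced by $\bar H$, so that $\bar\Delta_n(r)\ge\Delta_n(r)$. Dividing $[-\pi,\pi)$ into $K$ *cells* means dividing it into $K$ equal intervals. For a fixed $a>0$, the coverage condition is:

- (D) With $K=\lceil n^a\rceil$, each of the $K$ cells contains at least $K$ design points.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $\mu$ or the design points. The symbols $O_p$ and $o_p$ hold uniformly in $\mu\in\mathcal M$ and in designs satisfying (D).

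**Lemma 1** *For every design, $\Delta_n\ge cn^{-s/(2s+1)}$. If (D) fails, then $\Delta_n\ge cn^{-as}$.*

Thus (D) holds for small $a$ whenever $\Delta_n$ decays polynomially.

### 2.3 Estimation of the conditional mean direction

Consider pairs $e=(j,t)$ with $j\ge0$ and $1\le t\le n-2^j$. Set

$$\nabla_ev=v_{t+2^j}-v_t,\qquad\kappa_e=\kappa_j=2^{j(1-2\bar H)},\qquad\|\omega\|_*^2=\sum_e\omega_e^2/\kappa_e .$$

For a function $h$, $\nabla_eh$ refers to the sequence $v_t=h(\psi_t)$.

**Lemma 2** *For every $r>0$ and $w\in[-\pi,\pi]$ there are weights $\omega_e=\omega_e(w)$ with $\|\omega\|_*\le C\bar\Delta_n(r)/r$ and*

$$\Big|h(w)-h(0)-\sum_e\omega_e\nabla_eh\Big|\le\bar\Delta_n(r)\|h\|_s\quad\text{for all }h\text{ with }\|h\|_s<\infty.\tag{3}$$

We use the solution of (3) with the smallest norm $\|\omega\|_*$. For integers $m\ge1$ define

$$S_{jm}(w,f)=\sum_t\omega_{(j,t)}(w)\sin\{m\nabla_{(j,t)}(\vartheta-f)\}.$$

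Let $\mathcal N$ be a finite $n^{-2}$-net, in the supremum norm, contained in $\{f\in\mathcal M:f(0)=0\}$. Let $W$ be an equidistant grid of $n^2$ points in $[-\pi,\pi]$. Put $\rho_n=n^{-a(1-\bar H)/2}$, and fix an integer $M\ge1$ with $\rho_n^{2M+1}\le1/n$.

*Step 1 (pilot).* For each cell $I$ in (D), let $y_I$ be its midpoint and $z_I$ the average of $e^{i\vartheta_t}$ over $\psi_t\in I$. Let $\tilde f\in\mathcal N$ minimize

$$\min_\theta\max_I|\langle\arg z_I-f(y_I)-\theta\rangle|.$$

*Step 2 (shape).* Take $r=\sqrt{\log n}$. Among all $f\in\mathcal N$ with $\operatorname{osc}(f-\tilde f)\le\rho_n$, let $\hat f$ minimize

$$Q(f)=\max_{w\in W}\sum_j\sum_{m=1}^M|S_{jm}(w,f)| .$$

The idea of minimizing the largest of many scores is familiar from Candès and Tao (2007).

*Step 3 (rotation).* For a probability density $\phi$ on $[0,1]$, put

$$b_t(\phi)=\int_{(t-1)/n}^{t/n}\phi(x)\,dx,\qquad\hat\theta(\phi)=\arg\sum_tb_t(\phi)e^{i(\vartheta_t-\hat f(\psi_t))}.$$

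Fix $q\ge2$. Let $\hat\theta_1,\dots,\hat\theta_q$ be the values of $\hat\theta$ for the uniform densities on $[(l-1)/q,l/q]$, and set

$$\hat\sigma^2=\sum_{l=1}^{q-1}\langle\hat\theta_{l+1}-\hat\theta_l\rangle^2 .$$

Let $\hat H$ be $1+\log\hat\sigma/\log n$, truncated to $[\frac12,\bar H]$. With $\phi_H$ denoting the Beta$(\frac32-H,\frac32-H)$ density, define

$$\hat\mu_n(w)=\langle\hat f(w)+\hat\theta(\phi_{\hat H})\rangle .$$

This estimator uses $s$, $L$ and $\bar H$, but not the law of $Z_t$.

If that law is known, Step 2 has an explicit counterpart. Solve the Vandermonde system $\sum_{m=1}^M\beta_mm^{2k-1}=1\{k=1\}$, $k=1,\dots,M$. Then

$$p(x)=\sum_{m=1}^M\beta_m\sin mx\quad\text{satisfies}\quad|p(x)-x|\le C|x|^{2M+1}.\tag{4}$$

Let $R_{jm}=E\cos\{m(Z_{2^j}-Z_0)\}$, which is at least $e^{-2m^2\gamma_Z(0)}$. With $\bar H=H$ and $r=1$, put

$$\check f(w)=\tilde f(w)+\sum_j\sum_{m=1}^M\beta_mR_{jm}^{-1}S_{jm}(w,\tilde f).$$

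Define $\check\mu_n$ like $\hat\mu_n$, with $\check f$ and $H$ in place of $\hat f$ and $\hat H$.

## 3 Asymptotic results

Let $T_n(\phi)=\sum_tb_t(\phi)Z_t$. The first theorem separates the error into a common rotation and a term governed by the design. It holds for all $H\in(\frac12,1)$.

**Theorem 1** *Suppose that (A1) to (A3) hold.*

*(a) Under (D), $T_n(\phi_{\hat H})=O_p(n^{H-1})$ and*
$$\sup_w|\langle\hat\mu_n(w)-\mu(w)-T_n(\phi_{\hat H})\rangle|=O_p(\bar\Delta_n^+)+o_p(n^{H-1}).$$

*(b) Under (D), for every sequence $w_n$,*
$$\langle\check\mu_n(w_n)-\mu(w_n)-T_n(\phi_H)\rangle=O_p(\Delta_n)+o_p(n^{H-1}).$$

*(c) For large $n$, every design and every estimator $\mu_n^\circ$, even one based on the unwrapped responses,*
$$\sup_{\mu\in\mathcal M}\sup_wP\{|\langle\mu_n^\circ(w)-\mu(w)\rangle|\ge c(n^{H-1}+\Delta_n)\}\ge c.$$

The next definition is the conclusion of BSG, required uniformly in $\mu$ and in the points. Some uniformity in $\mu$ is needed for a converse, because an estimator can be tailored to a single function.

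**Definition 2** Estimators $\mu_n^\circ$ have a *degenerate limit with constant* $c^\circ\ge0$ if, for every $J$ and all nonrandom sequences $\mu_n\in\mathcal M$ and $w_{n,1},\dots,w_{n,J}\in[-\pi,\pi]$,

$$n^{1-H}\big(\langle\mu_n^\circ(w_{n,j})-\mu_n(w_{n,j})\rangle\big)_{j\le J}\to_d(c^\circ,\dots,c^\circ)\,\zeta$$

when $\mu_n$ is the true function.

The constant of BSG and the constant that replaces it are given by

$$c_\mu^2=\frac{c_f\,\Gamma(2-2H)\sin(\pi H-\frac\pi2)}{H(H-\frac12)},\qquad c_*^2=\frac{2\pi c_f\,\Gamma(2-2H)}{B(\frac32-H,\frac32-H)} .$$

**Theorem 2** *Suppose that (A1) to (A3) hold, and let $0<a<(1-H)/s$. Consider any sequence of designs.*

*(a) Estimators with a degenerate limit (possibly depending on the law of $Z_t$) exist if and only if*
$$n^{1-H}\Delta_n\to0.\tag{5}$$

*(b) Under (5), $\check\mu_n$ has a degenerate limit with constant $c_*<c_\mu$. No estimators have a degenerate limit with a smaller constant.*

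*(c) If $n^{1-H}\bar\Delta_n^+\to0$, then, uniformly in $\mu\in\mathcal M$,*
$$n^{1-H}\sup_w|\langle\hat\mu_n(w)-\mu(w)\rangle-T_n(\phi_H)|\to_p0,\qquad n^{1-H}T_n(\phi_H)\to_dc_*\zeta.\tag{6}$$

**Remark 3** For $\bar H=H$, the condition in (c) exceeds the necessary condition (5) by a factor of at most $\sqrt{\log n}$. We do not close this gap for general designs. It has no effect on the thresholds in Theorem 3 and Example 1. The numerical gain of $c_*$ over $c_\mu$ is small. The point of (b) is that neither wrapping nor the unknown shape of $\mu$ costs anything in the limit.

We now turn to the designs of BSG.

- (G) $\psi_t=G_\psi^{-1}(\Phi(X_t))$, where $G_\psi$ is a distribution function on $[-\pi,\pi)$ with density bounded away from zero and $\Phi$ is the standard normal distribution function. Moreover, $X_t=\sum_{j\ge0}c_j\eta_{t-j}$ with iid standard normal $\eta_t$ and $\sum c_j^2=1$.

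The moving average representation is the one used in equation (14) of BSG. No rate of decay is imposed on $c_j$, and the density of $\psi_t$ need not be continuous.

**Theorem 3** *Suppose that (A1) to (A3) and (G) hold. Let $0<a<1/(2s+1)$ and $\bar H\in[H,1)$.*

*(a) For every $\epsilon>0$, with probability tending to one, (D) holds and $\bar\Delta_n^+\le n^{-s/(2s+1)+\epsilon}$.*

*(b) If $H>(s+1)/(2s+1)$, then (6) holds uniformly in $\mu\in\mathcal M$, and the constant $c_*$ is optimal.*

*(c) If $H\le(s+1)/(2s+1)$, then no estimators have a degenerate limit. This remains true for every other design satisfying (A2).*

**Remark 4** For $s=2k$ the threshold is $(2k+1)/(4k+1)$. Hence the second entry in (2) is best possible for this smoothness, and the first can be dropped. The threshold is also the point where the two terms in the rate of Yang (2001) for iid designs cross. Below it, Theorems 1(a) and 3(a) still give the uniform rate $n^{-s/(2s+1)+\epsilon}$.

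Other designs lead to other answers.

**Example 1** Let $\psi_t=\langle2\pi t/N\rangle$ be the phase of a cycle of length $N=\lfloor n^\tau\rfloor$, $0<\tau\le1$. For $1\le r\le\sqrt{\log n}$,

$$\Delta_n(r)\asymp N^{-s}+\big(r^2N^{2H-1}/n\big)^{s/(2s+2-2H)}.\tag{7}$$

By Theorem 2, a degenerate limit exists if and only if

$$\frac{1-H}{s}<\tau<1-\frac{2(1-H)^2}{s(2H-1)},$$

and in this range (6) holds with $\bar H=H$. Short cycles visit too few angles, whereas long cycles confound the shape of $\mu$ with the slow fluctuations of $Z_t$. For $\tau=1$, $s=2$ and $r=1$, (7) is the rate of Hall and Hart (1990).

## 4 Asymptotic confidence bands

The unknown scale $c_*n^{H-1}$ can be removed by self-normalization (see Shao 2015 for this technique). Let $B_H$ be standard fractional Brownian motion and

$$V_H^2=q^2\sum_{l=1}^{q-1}\Big\{B_H\big(\tfrac{l+1}q\big)-2B_H\big(\tfrac lq\big)+B_H\big(\tfrac{l-1}q\big)\Big\}^2 .$$

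For $\alpha\in(0,1)$, denote by $z_\alpha(H)$ the $(1-\alpha)$-quantile of $|\int_0^1\phi_H\,dB_H|/V_H$. It depends only on $\alpha$, $q$ and $H$, and can be simulated.

**Corollary 1** *Under the assumptions of Theorem 2(c) or Theorem 3(b), uniformly in $\mu\in\mathcal M$,*

$$P\big\{|\langle\hat\mu_n(w)-\mu(w)\rangle|\le z_\alpha(\hat H)\,\hat\sigma\ \text{ for all }w\in[-\pi,\pi]\big\}\to1-\alpha .$$

*The width of the band is $O_p(n^{H-1})$.*

**Remark 5** The band of BSG is simultaneous for finitely many points only. Corollary 1 covers the whole circle, including the point $\pm\pi$, which corresponds to the extremes of $X_t$. Any consistent estimator with values in $[\frac12,\bar H]$ may replace $\hat H$. We do not address adaptation to $s$ and $L$, or fast computation of $\tilde f$ and $\hat f$.

## 5 Appendix: proofs

### 5.1 Auxiliary results

We use four standard facts about Hölder functions.

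- (F1) $|h(x)-h(y)|\le C\|h\|_s|x-y|^{\min(s,1)}$.
- (F2) The set $\{h:\|h\|_s\le2L,\ h(0)=0\}$ has metric entropy at most $C\epsilon^{-1/s}$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1).
- (F3) Every interval of length $b$ supports a smooth *bump* $h\ge0$ with $\|h\|_s\le1$, height $cb^s$ and $\|h'\|_\infty\le Cb^{s-1}$, vanishing near the endpoints.
- (F4) There is $c_s>0$ such that, if $\|h\|_s\le1$ and $\operatorname{osc}h=\delta$, then $|h(x)-h(y)|\le\delta/8$ whenever $|x-y|\le c_s\delta^{1/s}$.

Fact (F4) is immediate for $s\le1$. For $s>1$, the Taylor polynomial of $h-h(x)$ at $x$ is bounded by $C\delta$ on an interval of length $c\delta^{1/s}$ containing $x$. Markov's inequality for polynomials gives $|h'(x)|\le C\delta^{1-1/s}$, and (F4) follows.

Let $\Sigma$ be the covariance matrix of $Z=(Z_1,\dots,Z_n)^T$, and write $Z=\Sigma^{1/2}\xi$ with $\xi$ standard normal. If $F$ is $A$-Lipschitz in $\xi$, then

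$$P(F-EF>Ax)\le e^{-x^2/2}\qquad(x>0)\tag{8}$$

(Boucheron et al. 2013, Theorem 5.6). The squared length of the gradient with respect to $\xi$ is $y^T\Sigma y$, where $y$ is the gradient with respect to $Z$.

**Lemma 3** *Under (A1), for nonrandom coefficients:*

*(a) If $y$ has at most $N$ nonzero entries, then $y^T\Sigma y\le CN^{2H-1}\|y\|_2^2$.*

*(b) $\operatorname{var}(\sum_ey_e\nabla_eZ)\le C\|y\|_*^2$.*

*(c) If $\sum_tv_t=0$, then $v^T\Sigma^{-1}v\le C\mathcal D$, where $\mathcal D=\sum_{t<u}(u-t)^{-2H}(v_u-v_t)^2$.*

*Proof* (a) The absolute row sums of any $N\times N$ principal submatrix of $\Sigma$ are at most $C\sum_{k=1}^Nk^{2H-2}\le CN^{2H-1}$.

(b) Let $\hat y_j(\lambda)=\sum_ty_{(j,t)}e^{it\lambda}$. By the Cauchy–Schwarz inequality,

$$\int\Big|\sum_j\hat y_j(\lambda)(e^{i2^j\lambda}-1)\Big|^2f_Z\,d\lambda\le\int\Big(\sum_j\frac{|\hat y_j|^2}{\kappa_j}\Big)\Big(\sum_j\kappa_j|e^{i2^j\lambda}-1|^2\Big)f_Z\,d\lambda .$$

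The left side is the variance. The second bracket on the right is at most

$$\sum_j2^{j(1-2H)}\min(4,4^j\lambda^2)\le C|\lambda|^{2H-1}\le C/f_Z(\lambda).$$

Parseval's identity gives (b).

(c) Fold $\{1-n,\dots,2n\}$ onto $\{1,\dots,n\}$ by setting $t^*=1-t$, $t$ and $2n+1-t$ on its three thirds. This map is 1-Lipschitz and three-to-one. Let $\chi_t=(1-\operatorname{dist}(t,[1,n])/n)_+$ and $V_t=\chi_tv_{t^*}$, with $V_t=0$ when $\chi_t=0$. If $\chi_u\ge\chi_t$, then

$$V_u-V_t=\chi_t(v_{u^*}-v_{t^*})+(\chi_u-\chi_t)v_{u^*}.$$

Therefore, summing over all integers $t<u$,

$$\sum_{t<u}\frac{(V_u-V_t)^2}{(u-t)^{2H}}\le C\mathcal D+C\|v\|_2^2\sum_{k\ge1}\frac{\min(1,k^2/n^2)}{k^{2H}}\le C\mathcal D+Cn^{1-2H}\|v\|_2^2\le C\mathcal D.$$

The last step uses $n\|v\|_2^2=\sum_{t<u}(v_u-v_t)^2\le n^{2H}\mathcal D$.

With $\hat V(\lambda)=\sum_tV_te^{it\lambda}$, the left side equals

$$(2\pi)^{-1}\int|\hat V|^2\sum_{k\ge1}k^{-2H}|1-e^{ik\lambda}|^2d\lambda.$$

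The inner sum is at least $c|\lambda|^{2H-1}\ge c/f_Z(\lambda)$, as is seen by keeping the terms with $k\le\max(1,1/|\lambda|)$. Hence $\int|\hat V|^2/f_Z\le C\mathcal D$. For $y\in\mathbb R^n$ it follows that

$$(y^Tv)^2=\Big|\frac1{2\pi}\int\hat y\,\overline{\hat V}\Big|^2\le C\,(y^T\Sigma y)\,\mathcal D.$$

Take $y=\Sigma^{-1}v$. □

Since $m$ is an integer, wrapping does not affect $S_{jm}$. With $h=\mu-f$ we may write

$$S_{jm}(w,f)=R_{jm}\sum_t\omega_{(j,t)}\sin(m\nabla_{(j,t)}h)+N_{jm}(w,h),\tag{9}$$

where

$$N_{jm}(w,h)=\sum_t\omega_{(j,t)}\big[\sin\{m\nabla_{(j,t)}(Z+h)\}-R_{jm}\sin(m\nabla_{(j,t)}h)\big].$$

For nonrandom $h$, this term has mean zero.

**Lemma 4** *Fix $w$ and numbers $\varepsilon_{jm}\in[-1,1]$ $(m\le M)$. Let $G(h)=\sum_{j,m}\varepsilon_{jm}N_{jm}(w,h)$ and $G^*=\sup_{\|h\|_s\le2L}|G(h)|$. Then $EG^*\le C\|\omega\|_*$ and*

$$P\{G^*>C(1+x)\|\omega\|_*\}\le e^{-x^2}\qquad(x>0).$$

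*Proof* We may assume $h(0)=0$. The derivative of $G(h)$ with respect to $\nabla_eZ$ is bounded by $C|\omega_e|$, and that of $G(h)-G(h')$ by $C|\omega_e|\,\|h-h'\|_\infty$. By Lemma 3(b), these two variables are Lipschitz in $\xi$ with constants $C\|\omega\|_*$ and $C\|\omega\|_*\|h-h'\|_\infty$.

By (8), $G$ has sub-Gaussian increments. Dudley's entropy bound (Boucheron et al. 2013, Corollary 13.2) and (F2) give

$$EG^*\le C\|\omega\|_*\Big(1+\int_0^C\epsilon^{-1/(2s)}d\epsilon\Big)\le C\|\omega\|_*,$$

because $s>\frac12$. The supremum $G^*$ is itself $C\|\omega\|_*$-Lipschitz, so (8) gives the tail bound. □

Let $\mathcal P$ consist of the densities $\phi_{H'}$, $\frac12\le H'\le\bar H$, and the $q$ uniform densities of Step 3.

**Lemma 5** *Under (A1):*

*(a) $\sup_{\mathcal P}|T_n(\phi)|=O_p(n^{H-1})$. If $\hat H\to_pH$, then $T_n(\phi_{\hat H})-T_n(\phi_H)=o_p(n^{H-1})$.*

*(b) For any function $f$, possibly random, put $d_t=f(\psi_t)-\mu(\psi_t)+\mu(0)$. Uniformly in $\phi\in\mathcal P$,*
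$$\Big\langle\arg\sum_tb_t(\phi)e^{i(\vartheta_t-f(\psi_t))}-\mu(0)-T_n(\phi)\Big\rangle=O_p\Big(\sum_tb_t(\phi)|d_t|\Big)+o_p(n^{H-1}).$$

*(c) Jointly for finitely many $\phi\in L^2[0,1]$, $n^{1-H}T_n(\phi)\to_dc_\mu\int\phi\,dB_H$. Moreover,*
$$c_\mu^2\operatorname{cov}\Big(\int\phi_H\,dB_H,\int\phi\,dB_H\Big)=c_*^2\int\phi .\tag{10}$$

*Proof* Extend $b_t$ and $T_n$ linearly to $L^2[0,1]$, and note that $\sum_tb_t(\phi)^2\le\|\phi\|_2^2/n$. Define

$$U_n(\phi)=\sum_tb_t(\phi)(e^{iZ_t}-R-iRZ_t).$$

The bracketed terms are centred. Their covariance at lag $k$ is $R^2(e^{\gamma_Z(k)}-1-\gamma_Z(k))=O(\gamma_Z(k)^2)$. Since $\sum_{|k|<n}\gamma_Z(k)^2=o(n^{2H-1})$, Lemma 3(a) and the row sum bound in its proof give

$$ET_n(\phi)^2\le Cn^{2H-2}\|\phi\|_2^2,\qquad E|U_n(\phi)|^2\le o(n^{2H-2})\|\phi\|_2^2.\tag{11}$$

The map $H'\mapsto\phi_{H'}$ is continuously differentiable from $[\frac12,\bar H]$ into $L^2$. Writing $T_n(\phi_{H'})-T_n(\phi_H)=\int_H^{H'}T_n(\dot\phi_y)\,dy$, we obtain

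$$E\sup_{|H'-H|\le\epsilon}|T_n(\phi_{H'})-T_n(\phi_H)|\le C\epsilon n^{H-1}.$$

This proves (a). The same argument gives $\sup_{\mathcal P}|U_n|=o_p(n^{H-1})$.

For a density $\phi$ we have $\sum_tb_te^{iZ_t}=R+iRT_n+U_n$. Uniformly on $\mathcal P$, this tends to $R$ and has argument $T_n+o_p(n^{H-1})$. The sum in (b) differs from $e^{i\mu(0)}\sum_tb_te^{iZ_t}$ by at most $\sum_tb_t|d_t|$. Now (b) follows from $|\langle\arg z'-\arg z\rangle|\le\pi|z'-z|/|z|$.

For step functions, the convergence in (c) follows from Gaussianity, stationarity and $\operatorname{var}(\sum_1^nZ_t)\sim c_\mu^2n^{2H}$ (Beran et al. 2013, Corollary 1.2). It extends to $L^2$ by (11). The covariance in (10) is $H(2H-1)\iint\phi_H(y)\phi(x)|x-y|^{2H-2}dx\,dy$. Hence (10) follows from the identity

$$\int_0^1\{y(1-y)\}^{1/2-H}|x-y|^{2H-2}dy=\frac{\pi}{\sin(\pi H-\frac\pi2)}\qquad(0\le x\le1)$$

(see Norros et al. 1999). □

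### 5.2 Proofs of the results in Sects. 2 to 4

*Proof (of Lemma 1)* Since $2H>1$, we have $D_n(h)\le C\sum_th(\psi_t)^2$. A bump on one of $K$ cells that contains $N$ design points therefore has $D_n(h)\le CNK^{-2s}$. If $N\le K^{2s}$, rescaling the bump by a constant gives $\Delta_n\ge cK^{-s}$.

For $K=\lceil n^{1/(2s+1)}\rceil$, some cell has $N\le n/K\le K^{2s}$. If (D) fails, then for $K=\lceil n^a\rceil$ some cell has $N<K\le K^{2s}$. □

*Proof (of Lemma 2)* Let $A_k^2=\sum_{t\le n-k}\{h(\psi_{t+k})-h(\psi_t)\}^2$ and $\nu=2\bar H-1>0$. Suppose that $2^J\le k<2^{J+1}$ and $k<n$. The binary expansion of $k$ and the triangle inequality give $A_k\le\sum_{j\le J}A_{2^j}$. Hence $A_k^2\le C\sum_{j\le J}2^{(J-j)\nu/2}A_{2^j}^2$, and

$$\bar D_n(h)\le C\sum_J2^{-J\nu}\sum_{j\le J}2^{(J-j)\nu/2}A_{2^j}^2\le C\sum_e\kappa_e(\nabla_eh)^2 .$$

By homogeneity, $\operatorname{osc}h\le\bar\Delta_n(r)\max\{\|h\|_s,\bar D_n(h)^{1/2}/r\}$. On the space of pairs $(h,y)$ with $\|h\|_s<\infty$ and $y=(y_e)$, consider the seminorm

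$$\bar\Delta_n(r)\Big\{\|h\|_s+Cr^{-1}\Big(\sum_e\kappa_ey_e^2\Big)^{1/2}\Big\}.$$

It dominates the functional $(h,\nabla h)\mapsto h(w)-h(0)$, defined on the subspace $y=\nabla h$. Let $\Lambda$ be a dominated Hahn–Banach extension, and define $\omega$ by $\Lambda(0,y)=\sum_e\omega_ey_e$. Then $\|\omega\|_*\le C\bar\Delta_n(r)/r$. The left side of (3) equals $|\Lambda(h,0)|$, which proves (3). □

*Proof (of Theorem 1)* Let $f^*\in\mathcal N$ be within $n^{-2}$ of $\mu-\mu(0)$.

*The pilot.* Suppose that a cell $I$ contains $N\ge K$ design points. By Lemma 3(a), the average of $e^{iZ_t}$ over these times is Lipschitz in $\xi$ with constant $CN^{H-1}\le CK^{H-1}$. Put $\delta_n=K^{H-1}\sqrt{\log n}$, so that $\delta_n=o(\rho_n)$. By (8), (F1) and $\min(s,1)>1-H$, the event

$$\mathcal E=\Big\{\max_I|z_I-Re^{i\mu(y_I)}|\le C\delta_n\Big\}$$

has probability at least $1-1/n$.

On $\mathcal E$, the criterion of Step 1 is at most $C\delta_n$ at $f^*$, and hence at $\tilde f$. So for some $\theta$ we have $|\langle\mu(w)-\tilde f(w)-\theta\rangle|\le C\delta_n$, first at the midpoints and then, by (F1), for all $w$. Being continuous, $\mu-\tilde f-\theta$ stays near a single multiple of $2\pi$. Thus, for large $n$,

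$$\operatorname{osc}(\mu-\tilde f)\le\rho_n/2\quad\text{on }\mathcal E.\tag{12}$$

*Removing the nonlinearity.* Since $\sum_e\kappa_e\le Cn$, we have $\sum_e|\omega_e|\le C\sqrt n\,\|\omega\|_*$. Let $\|h\|_s\le2L$, $\operatorname{osc}h\le2\rho_n$ and $r\ge1$. Then (3), (4) and the choice of $M$ give

$$\Big|h(w)-h(0)-\sum_e\omega_e\,p(\nabla_eh)\Big|\le2L\bar\Delta_n(r)+C\sqrt n\,\|\omega\|_*\rho_n^{2M+1}\le C\bar\Delta_n(r).$$

Multiplying (9) by $\beta_m/R_{jm}$ and summing, we obtain, for $h=\mu-f$,

$$\Big|h(w)-h(0)-\sum_{j,m}\frac{\beta_m}{R_{jm}}\{S_{jm}(w,f)-N_{jm}(w,h)\}\Big|\le C\bar\Delta_n(r).\tag{13}$$

This inequality holds for every realization, so it applies to data-dependent $f$. The coefficients $\beta_m/R_{jm}$ are bounded.

*Part (a).* Here $\|\omega(w)\|_*\le C\bar\Delta_n^+/\sqrt{\log n}$. Apply Lemma 4 with $x=C\sqrt{\log n}$ to the $n^2$ points of $W$ and the at most $(2n)^M$ choices of signs $\varepsilon_{jm}=\pm1$. With probability at least $1-1/n$,

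$$\max_{w\in W}\ \sup_{\|h\|_s\le2L}\ \sum_{j,m}|N_{jm}(w,h)|\le C\bar\Delta_n^+.\tag{14}$$

Assume that (14) and $\mathcal E$ hold. By (12), $f^*$ is admissible in Step 2, and $\operatorname{osc}(\mu-\hat f)\le2\rho_n$. Since $\operatorname{osc}(\mu-f^*)\le2n^{-2}$, (9) and (14) give

$$Q(\hat f)\le Q(f^*)\le C\bar\Delta_n^+.$$

Now (13), (14) and $\hat f(0)=0$ imply

$$|\hat f(w)-\mu(w)+\mu(0)|\le C\bar\Delta_n^+\tag{15}$$

for $w\in W$. By (F1), passing to arbitrary $w$ costs $O(1/n)$, which is $O(\bar\Delta_n^+)$ by Lemma 1. Part (a) follows from (15) and Lemma 5(a,b).

*Part (b).* Use (13) with $f=\tilde f$, $r=1$ and $\bar H=H$, together with Lemma 4. For every $w$,

$$E\big[|\check f(w)-\mu(w)+\mu(0)|\,1_{\mathcal E}\big]\le C\Delta_n .$$

In particular, $\sum_tb_t(\phi_H)|d_t|=O_p(\Delta_n)$ for $f=\check f$. Lemma 5(b) completes the proof.

*Part (c).* Suppose that the unwrapped responses are observed. If two candidate mean vectors differ by $v$, the two error probabilities of any test add up to at least

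$$2\Phi\big(-\tfrac12(v^T\Sigma^{-1}v)^{1/2}\big).\tag{16}$$

Choose $h$, $w$ and $w'$ with $\|h\|_s\le1$, $D_n(h)\le1$ and $h(w)-h(w')\ge\Delta_n/2$. After adding a constant, $\sum_th(\psi_t)=0$. Compare $\mu=0$ with $\mu=\epsilon h$, where the constant $\epsilon\in(0,L]$ is so small that $\epsilon\operatorname{osc}h\le1$. By Lemma 3(c), (16) is bounded away from zero. Hence, under one of the two functions,

$$P\big\{|\langle(\mu_n^\circ-\mu)(w)-(\mu_n^\circ-\mu)(w')\rangle|\ge\epsilon\Delta_n/4\big\}\ge c.\tag{17}$$

This gives the lower bound $c\Delta_n$ at $w$ or at $w'$.

Next compare the constant functions $0$ and $2n^{H-1}$. Adenstedt (1974) proved that, for spectral densities as in (A1), the best linear unbiased estimator of a constant mean has variance

$$(\mathbf 1^T\Sigma^{-1}\mathbf 1)^{-1}\sim c_*^2n^{2H-2}.$$

For this pair, (16) therefore tends to $2\Phi(-1/c_*)$. This gives the lower bound $cn^{H-1}$. The larger of the two bounds yields (c). □

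*Proof (of Theorem 2)* A degenerate limit forces the difference of the errors at any two points to be $o_p(n^{H-1})$, along every sequence $\mu_n$. By (17), this implies (5).

Conversely, under (5), Lemma 1 and $as<1-H$ show that (D) holds for large $n$. By Theorem 1(b), Lemma 5(c) and (10) with $\phi=\phi_H$, the estimator $\check\mu_n$ has a degenerate limit with constant $c_*$. This proves (a) and the first claim of (b). From (10) we also get

$$c_\mu^2=c_*^2+c_\mu^2\operatorname{var}\int(1-\phi_H)\,dB_H>c_*^2 .$$

Suppose that $\mu_n^\circ$ has a degenerate limit with constant $c^\circ$. Test $\mu\equiv0$ against $\mu\equiv2n^{H-1}$ by comparing $\langle\mu_n^\circ(0)\rangle$ with $n^{H-1}$. Both error probabilities tend to $\Phi(-1/c^\circ)$, read as zero if $c^\circ=0$. By the last step of the preceding proof, their sum is asymptotically at least $2\Phi(-1/c_*)$. Thus $c^\circ\ge c_*$.

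For (c), condition (D) holds as before. By (15) and Lemma 5(b,c),

$$n^{1-H}\hat\sigma\to_dc_\mu V_H,\tag{18}$$

jointly with the convergence of $n^{1-H}T_n(\phi_H)$. Since $V_H>0$ almost surely, $\hat H\to_pH$. Now (6) follows from Theorem 1(a) and Lemma 5(a,c). □

*Proof (of Theorem 3)* (a) Fix $\beta>1$, and choose $\ell$ such that $\sigma_\ell^2=\sum_{j<\ell}c_j^2>1/\beta$. In this proof the constants may depend on $\beta$ and on the law of the design. Let $\mathcal F_k=\sigma(\eta_t:t\le k\ell)$. Given $\mathcal F_k$, the variable $X_{(k+1)\ell}$ is normal with variance $\sigma_\ell^2$ and some mean $m_k$.

On $E_k=\{|m_k|\le1\}$, the ratio of this conditional density to the standard normal density is at least $c\exp\{-(\beta-1)x^2/2\}$. A set of standard normal measure $u$ has at least half of its measure in $\{x^2\le2\log(4/u)\}$. Its conditional probability on $E_k$ is therefore at least $cu^\beta$. By (G), for every interval $I\subset[-\pi,\pi)$,

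$$P(\psi_{(k+1)\ell}\in I\mid\mathcal F_k)\ge c_0|I|^\beta\quad\text{on }E_k.\tag{19}$$

Let $k$ range over $1\le k<\lfloor n/\ell\rfloor$. Since $P(E_k)\ge P(|\zeta|\le1)>\frac12$, the ergodic theorem shows that the event $\mathcal G=\{\sum_k1_{E_k}\ge n/(2\ell)\}$ has probability tending to one.

For a large constant $A$, put

$$\delta=A(\log n/n)^{s/(2s+\beta)},\qquad K=\lceil2\pi/(c_s\delta^{1/s})\rceil,\qquad p_n=c_0(2\pi/K)^\beta .$$

Consider a map $\Psi$ from the $K$ cells to themselves that takes at most two values. Let $N_\Psi$ be the number of $k$ for which $\psi_{(k+1)\ell}$ lies in the image of the cell containing $\psi_{k\ell}$. Successive conditioning and (19) give $E\exp(-N_\Psi+\frac12p_n\sum_k1_{E_k})\le1$. Hence

$$P\big(\mathcal G\cap\{N_\Psi\le np_n/(8\ell)\}\big)\le e^{-np_n/(8\ell)}.$$

There are at most $K^22^K$ such maps. Because $2s>1$, we have $K^{1+\beta}=o(n)$, that is, $K=o(np_n)$. So with probability tending to one, $N_\Psi>np_n/(8\ell)$ for all $\Psi$.

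On this event, let $\|h\|_s\le1$ and $\operatorname{osc}h=\delta$. By (F4), $h$ varies by at most $\delta/8$ on the closure of each cell. If $h$ at the midpoint of a cell is below $(\max h+\min h)/2$, map that cell to a fixed cell whose closure contains a maximum point of $h$. Otherwise map it to a fixed cell whose closure contains a minimum point. Each $k$ counted by $N_\Psi$ then satisfies $|h(\psi_{(k+1)\ell})-h(\psi_{k\ell})|\ge\delta/4$. Consequently,

$$\bar D_n(h)\ge\ell^{-2}(\delta/4)^2N_\Psi\ge cn\delta^{2+\beta/s}=cA^{2+\beta/s}\log n>\log n$$

if $A$ is large enough. A function with larger oscillation can be scaled down to oscillation $\delta$, so $\bar\Delta_n^+\le\delta$. As $\beta>1$ is arbitrary, the bound in (a) follows. Lemma 1 and $a<1/(2s+1)$ then give (D).

(b) The condition on $H$ means $s/(2s+1)>1-H$. By (a), there is $\epsilon>0$ such that, with probability tending to one, (D) holds and $\bar\Delta_n^+\le n^{H-1-\epsilon}$. The bounds in the proofs of Theorems 1 and 2(c) are uniform over such designs. Conditioning on the design therefore gives (6) and (18). The proof that $c^\circ\ge c_*$ uses only constant functions, and so applies unchanged.

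(c) Let $K=\lceil n^{1/(2s+1)}\rceil$. For any design satisfying (A2), some nonrandom cell contains on average at most $n/K$ design points. Let $h$ be a bump on this cell, and compare $\mu=0$ with $\mu=\epsilon h$ for a small constant $\epsilon>0$.

Since $f_Z$ is bounded below, so are the eigenvalues of $\Sigma$. The Kullback–Leibler divergence between the two joint laws of design and unwrapped responses is thus at most $CE\sum_th(\psi_t)^2\le CnK^{-1-2s}\le C$. For every test, the sum of the error probabilities is then bounded away from zero (Tsybakov 2009, Theorem 2.2).

The values of $\epsilon h$ at its maximum and at an endpoint of the cell differ by $cK^{-s}\ge c'n^{H-1}$. As in (17), this excludes a degenerate limit. □

*Proof (of (7))* Put $b_0=(r^2N^{2H-1}/n)^{1/(2s+2-2H)}$ and $b=\max(b_0,1/N)$. We show that $\Delta_n(r)\asymp b^s$.

A bump between two adjacent design points has $D_n(h)=0$, so $\Delta_n(r)\ge cN^{-s}$. If $b=b_0$, a bump of width $b$ is nonzero at no more than $Cnb$ times, and

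$$|h(\psi_{t+k})-h(\psi_t)|\le Cb^s\min\{1,k/(Nb)\}.$$

Hence $D_n(h)\le Cnb^{1+2s}(Nb)^{1-2H}=Cr^2$. This proves the lower bound.

Conversely, let $\|h\|_s\le1$ and $\operatorname{osc}h=\delta=Ab^s$ with $A$ large. By (F4), every block of $N$ consecutive times contains two sets $B_+$ and $B_-$ of equal size $m\ge cN\delta^{1/s}$, on which $h(\psi_t)$ is within $\delta/8$ of $\max h$ and $\min h$ respectively. Let $y=(1_{B_+}-1_{B_-})/m$. Then $\sum_ty_t=0$ and $\sum_ty_th(\psi_t)\ge3\delta/4$, while $y^T\Sigma y\le Cm^{2H-2}$ by Lemma 3(a).

By the Cauchy–Schwarz inequality and Lemma 3(c), applied to the centred values in the block, each block contributes at least $c\delta^2m^{2-2H}$ to $D_n(h)$. Summing over $\lfloor n/N\rfloor$ disjoint blocks gives

$$D_n(h)\ge cnN^{1-2H}\delta^{(2s+2-2H)/s}>r^2$$

for large $A$. Thus $\Delta_n(r)\le Ab^s$. □

*Proof (of Corollary 1)* By (6) and (18), along every sequence $\mu_n\in\mathcal M$,

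$$\sup_w|\langle\hat\mu_n(w)-\mu_n(w)\rangle|/\hat\sigma\to_d\Big|\int\phi_H\,dB_H\Big|\Big/V_H .$$

By (10), the numerator and denominator of the limit are independent. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$. The covariances that determine it are continuous in $H$, and hence so is $z_\alpha(H)$. Since $\hat H\to_pH$, the coverage statement follows. The order of the width follows from (18). □
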